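# Species tree estimation under heritable missing data: generic consistency from two outgroups and sufficiently many species

Claude

*Autonomous unpublished manuscript*

## Abstract

**Background:** Consistency theorems for species tree estimation under taxon deletion assume that deletion is independent of the gene tree. Under arbitrary dependence, no method is consistent. Yet a gene is often missing because a restriction site or probe target has mutated, and such mutations are inherited along the gene tree.

**Results:** We study the multi-species coalescent when presence is governed by an unobserved Markov trait evolving on the gene tree, with no molecular clock. We assume that two outgroups are known, and that every pair of ingroup species can be observed with them in a discordant quartet. Suppose the trait has κ states and the same parameters at every gene, and there are at least 81(κ+1) ingroup species. Then, for every species tree and almost all detection probabilities, true gene tree topologies determine the unrooted ingroup tree and its internal branch lengths. A method that knows nothing about the trait recovers the topology consistently.

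Suppose instead that the trait consists of k Jukes–Cantor sites, and each gene has its own arbitrary detection rule, shared by all species. Then 81(k+2) species suffice for almost all lineage rates. No method using gene tree topologies has this guarantee when the number of species is between 4 and k/4 − O(1). Both positive results also hold with one Jukes–Cantor site per gene in place of gene trees. ASTRAL can be inconsistent however many species are sampled.

**Conclusions:** Under these assumptions, the bias from heritable missing data can be removed without knowing its cause. The number of species needed is linear in the length of the recognition site.

**Keywords:** Species tree, Multi-species coalescent, Missing not at random, Allele dropout, Identifiability, ASTRAL

## Background

Gene trees differ from the species tree because of incomplete lineage sorting, which is modeled by the multi-species coalescent (MSC). In most phylogenomic datasets they are also incomplete. Nute, Chou, Molloy and Warnow [1] proved that exact ASTRAL [2] and several other summary methods remain statistically consistent when taxa are deleted independently of the gene tree, provided that all small subsets of species are covered. Their corresponding claim for NJst and ASTRID was later refuted [3], and a distance method designed for independent deletion was given in [4]. In the other direction, Theorem 3 of [1] shows that an adversary who sees the gene tree can defeat every method.

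A common cause of missing data lies between these extremes. A locus is recovered only if a restriction enzyme, primer or probe recognizes a short sequence in it. That sequence evolves on the gene tree, so the set of recovered species depends on the tree being measured. This effect has been documented in simulations and in real data [5–7], but we know of no theorem deciding whether the species tree can still be recovered.

The closest results concern different models. Quartet methods are consistent under duplication, loss and coalescence [8], where gene copies carry no hidden state. Rank conditions identify the species tree from site patterns [9], also without a clock [10], when the evolving states are observed and do not affect sampling.

We show that the species tree can generically be recovered once enough species are sampled. Heritable deletion multiplies a matrix of quartet frequencies, entry by entry, by an unknown matrix of low rank, and we prove that the two factors can be separated. We also determine the number of species this requires, up to a constant factor.

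Several ingredients have antecedents. The exponential decay of discordant quartet probabilities is standard [11], and Sayyari and Mirarab [12] used two fixed anchor taxa to turn quartet frequencies into distances. Generic identification of hidden structure from many observed variables is the theme of [13]. Our control clades adapt the use of two proxies for an unmeasured confounder [14, 15]. Our site-based statistic is a linear invariant of Lake's type [16]; such statistics were used under the MSC in CASTER [17].

## Methods

### Theoretical framework

**Multi-species coalescent.** The species tree is rooted and binary, with positive internal branch lengths in coalescent units. Its leaves are a set $X$ of $n$ ingroup species and two outgroups $o,o'$. We assume only that $X$ is known to be a clade, and we call its root $\rho$. The goal is to estimate the unrooted topology $T$ on $X$.

One lineage is sampled from each species. Each pair of lineages in the same population coalesces at rate 1. For distinct $x,y\in X$, let $h(x,y)$ be the distance from $\rho$ down to their most recent common ancestor. The lineages of $x$ and $y$ reach $\rho$ without coalescing with each other with probability $e^{-h(x,y)}$.

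**The heritable model ($M_{her}$).** Let $\Omega$ be a finite set of trait states. Each gene has an unobserved type $Z$, drawn independently of its gene tree from an arbitrary distribution. A type $z$ specifies:

- a rate matrix $Q^z_e$ on $\Omega$ for each population $e$, including the pendant and root populations;
- a distribution $\pi^z$ that is stationary for the rate matrix of the root population (any distribution, if that matrix is zero);
- a detection function $\varphi^z_x:\Omega\to[0,1]$ for each species $x$.

The trait starts from $\pi^z$ at the root of the gene tree and evolves down the tree as a Markov process. Given the leaf states $\omega_x$, the species are present independently, with probabilities $\varphi^z_x(\omega_x)$.

For each of $m$ independent genes, we observe the unrooted topology of the gene tree restricted to the species present. A method is *statistically consistent* if it returns the correct tree with probability tending to 1 as $m\to\infty$.

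**The recognition site model ($M_{site}(k)$).** This is the case $\Omega=\{A,C,G,T\}^k$, with the $k$ sites evolving independently under the Jukes–Cantor model. Population $e$ has its own substitution rate $\nu_e\ge0$, which does not depend on the gene. All species share the detection function $\varphi^Z$, which is arbitrary and may differ from gene to gene. Examples are an exact match to a restriction site, or at most three mismatches to a gene-specific probe.

**Profiles and the summary statistic.** The *profile* of $x\in X$ is the function
$$p_x(z,i)=\Pr(x\text{ is present}\mid Z=z,\ \text{the lineage of }x\text{ has state }i\text{ at }\rho).$$
Thus $p_x(z,\cdot)$ is obtained by applying the transition matrix of the path from $\rho$ to $x$ to the vector $\varphi_x^z$.

For distinct $x,y\in X$, define
$$P(x,y)=\Pr(x,y,o,o'\text{ are present and their quartet tree is not }xy|oo').$$
Let $\hat P(x,y)$ be the corresponding proportion of the $m$ genes. Our coverage assumption is
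$$P(x,y)>0\quad\text{for all distinct }x,y\in X.\tag{1}$$
It holds, for example, whenever the detection functions are positive.

**Comparison to previous models of missing data.** The model $M_{iid}$ of [1] has one state and one type. Every $M_{fsc}$ model of [1] arises from one state, with $Z$ the set of species present. Dependence on the gene tree requires at least two states. Our main theorem bounds the dimension of the span of the profiles, so it complements the results for $M_{fsc}$ and does not contain them.

## Results

We first show that ASTRAL can fail. We then prove the main consistency theorem and a lower bound on the number of species. Finally, we give explicit estimators for studies that include control clades.

### Results for ASTRAL

Exact ASTRAL returns a tree that agrees with the largest number of quartet trees in the input.

**Theorem 1** *Let $k\ge1$, and consider $M_{site}(k)$ with a species present exactly when its sites spell a fixed word. For every species tree topology with $n\ge5$, there is a nonempty open set of branch lengths and rates on which exact ASTRAL almost surely returns a wrong tree for all large $m$. This holds whether it is run with or without the outgroups.*

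*Proof* Some child $w$ of $\rho$ has an internal child $v$. Let $C_1,C_2$ be the clades directly below $v$, and let $C_3$ be the other clade directly below $w$. Consider the neighboring tree that groups $C_1$ with $C_3$. It differs from the true tree only on quartets with $a\in C_1$, $b\in C_2$, $c\in C_3$ and $d$ outside these clades. It suffices to make
$$\Gamma=\Pr(a,b,c,d\text{ present},\ ac|bd)-\Pr(a,b,c,d\text{ present},\ ab|cd)$$
positive for all such quartets.

Take all rates positive. Pass to the limit in which the edge $vw$ has length zero and the pendant rates outside $C_1\cup C_3$ are infinite. Then $b$ and $d$ are present independently of everything else. Write $t_{xy}$ for the coalescence time of $x$ and $y$, measured from $w$. Given the gene tree, all four species are present with probability $g(t_{ac})$, where $g$ is strictly decreasing. Since the lineages of $b$ and $c$ are exchangeable,
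$$\Gamma=\mathbf E\big[(g(t_{ac})-g(t_{ab}))\,\mathbb I_{\{ac|bd\}}\big].$$

Suppose the first coalescence among the four lineages occurs before $d$ joins the others. Then $ac|bd$ forces $t_{ac}<t_{ab}$, so this case contributes a positive amount.

Otherwise all four lineages are exchangeable. Applying the permutation $(a\,d)(b\,c)$, we may replace the difference in the integrand by
$$\tfrac12\big(g(t_{ac})+g(t_{bd})-g(t_{ab})-g(t_{cd})\big).$$
If $a,c$ coalesce first, then $t_{ac}<\min(t_{ab},t_{cd})$ and $t_{bd}\le\max(t_{ab},t_{cd})$, so this quantity is positive. The case in which $b,d$ coalesce first is symmetric.

Hence $\Gamma>0$ in the limit, and by continuity on a nonempty open set of proper parameters. The strong law of large numbers completes the proof. □

### Separating the species tree from the deletion process

**Lemma 2** *Under $M_{her}$ there is a symmetric bilinear form $B$ on the bounded measurable functions of $(z,i)$ such that*
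$$P(x,y)=e^{-h(x,y)}B(p_x,p_y)\quad\text{for all distinct }x,y\in X.\tag{2}$$
*The form depends only on the distribution of $Z$ and on the parameters outside the ingroup. It satisfies $|B(p,p')|\le\|p\|_\infty\|p'\|_\infty$.*

*Proof* Start two lineages, 1 and 2, at $\rho$. Run the coalescent on them and the two outgroup lineages, and then run the trait down the resulting tree. Let $I_1,I_2$ be the states of the two lineages at $\rho$. Define
$$B(p,p')=\mathbf E\big[p(Z,I_1)\,p'(Z,I_2)\,\mathbb I_{\{o,o'\text{ present, tree not }12|oo'\}}\big].$$
This form is symmetric because lineages 1 and 2 are exchangeable, and the bound is immediate.

The restriction of the model to $\{x,y,o,o'\}$ is the same model on four species. This follows from the sampling consistency of the coalescent and the stationarity of $\pi^Z$. If $x$ and $y$ coalesce below $\rho$, their quartet is $xy|oo'$, and the gene contributes nothing to $P(x,y)$.

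The complementary event has probability $e^{-h(x,y)}$. On it, the process outside the ingroup is the one used to define $B$. Given that process and $Z$, the species $x$ and $y$ are present independently, with probabilities $p_x(Z,I_1)$ and $p_y(Z,I_2)$. This gives (2). □

**Definition 3** *A **tree function** $\delta$ gives the path lengths between distinct leaves of an unrooted binary tree on $X$. Internal edge lengths must be nonnegative, and pendant lengths may be any real numbers. Two tree functions are **equivalent** if their difference has the form $c_x+c_y$. A **factorization of dimension $r$** of $P$ is a representation*
$$P(x,y)=e^{\delta(x,y)/2}B(v_x,v_y)\qquad(x\ne y),$$
*where $\delta$ is a tree function, $v_x\in\mathbb R^r$, and $B$ is a symmetric bilinear form on $\mathbb R^r$.*

The function $-2h(x,y)$ is the species tree distance between $x$ and $y$ minus their distances from $\rho$. It is therefore a tree function on $T$ with the true internal branch lengths.

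Equivalent tree functions have the same differences between the three sums in the four point condition. Hence any tree function equivalent to $-2h$ has topology $T$ and the true internal lengths.

### Statistical consistency under heritable deletion

Our method, which we call MinRank, selects a tree carrying a factorization of least dimension. The proof below specifies how it handles sampling error. Its only inputs are the gene trees and the names of the outgroups.

**Theorem 4** *Fix any species tree, and consider either of the following settings.*

*(a) The model is $M_{her}$ with one gene type and $\kappa$ states, and $n\ge81(\kappa+1)$. The free parameters are the ingroup detection functions.*

*(b) The model is $M_{site}(k)$ with any distribution of gene types, and $n\ge81(k+2)$. The free parameters are the ingroup pendant rates.*

*Fix all other parameters arbitrarily. For Lebesgue almost every value of the free parameters at which (1) holds, $T$ and its internal branch lengths are recovered from every factorization of $P$ of least dimension, and MinRank is statistically consistent.*

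We begin with two lemmas. The first finds a structure shared by any two trees.

**Lemma 5** *Let $T,T'$ be unrooted binary trees on the same $n\ge81t$ leaves. There are disjoint sets $U_1,U_2,U_3$ of $t$ leaves each such that both trees have an edge separating $U_1$ from $U_2\cup U_3$, and an edge separating $U_1\cup U_2$ from $U_3$.*

*Proof* Let $A_1,\dots,A_5$ be sets of at least $9s$ leaves each in a binary tree, not necessarily disjoint. We claim that they have subsets $V_i\subseteq A_i$ of size $s$ that span pairwise vertex-disjoint subtrees.

Root the tree on an edge. Choose a lowest vertex that has at least $s$ undeleted members of some unused $A_i$ below it. Take $s$ of these as $V_i$, mark $A_i$ as used, and delete all leaves below the vertex. Each unused set loses fewer than $2s$ members, so the step can be performed five times. The subtrees spanned by later sets avoid the chosen vertex and everything below it. This proves the claim.

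Apply the claim in $T$ with every $A_i=X$ and $s=9t$. Then apply it in $T'$ to the resulting sets, with $s=t$. We obtain five sets of size $t$ that span disjoint subtrees in both trees.

In each tree, contract these subtrees to five marked vertices. Say that one set is *between* two others if its vertex lies on the path joining theirs. In a given tree, at most one member of a triple is between the other two, and any other member is separated from the other two by an edge. So it suffices to find a triple in which at most one member is ever between the others, taking both trees together.

Suppose that in one tree the marked vertices span a subtree with at least three leaves. Then three of those leaves form such a triple. Otherwise the marked vertices lie on a path in each tree. Every sequence of five distinct numbers has a monotone subsequence of length three [18], so some triple has the same middle member on both paths. □

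Call random vectors $(p_x)_{x\in X}$ in a finite-dimensional space *generic* if they are independent and each lies in any given proper subspace with probability zero. This randomness refers to the choice of model parameters and not to the sampling of genes.

**Lemma 6** *Fix a tree function $\delta$ and a symmetric bilinear form $B$ on a space of dimension at most $\kappa$. Let $(p_x)$ be generic in that space, and let $n\ge81(\kappa+1)$. Almost surely, if the array $P(x,y)=e^{\delta(x,y)/2}B(p_x,p_y)$, $x\neq y$, is positive, then every factorization of $P$ of least dimension has tree function equivalent to $\delta$.*

*Proof* Take the quotient by the radical of $B$. We obtain a nondegenerate form on $\mathbb R^r$, with $r\le\kappa$, and generic vectors $v_x$. Positivity requires $r\ge1$.

*Step 1: two almost sure properties.* The first is immediate:

**(G1)** Any $r$ of the vectors $v_x$ are linearly independent.

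For the second, choose $x\in X$ and disjoint nonempty sets $K_1,K_2\subseteq X\setminus\{x\}$ with $|K_1|+|K_2|\ge r+2$. Choose $u_1\in K_1$ and $u_2\in K_2$. For $u\in K_i$, put
$$t_u=\exp\big((\delta(x,u)-\delta(u_{3-i},u))/2\big).$$

**(G2)** For all these choices, every solution $(w,\tau_1,\tau_2)\in\mathbb R^{r+2}$ of the linear system
$$B(w-\tau_i t_uv_x,\ v_u)=0\qquad(u\in K_i,\ i=1,2)\tag{3}$$
has $w\in\mathbb Rv_x$.

There are finitely many choices, so fix one. Condition on $v_x$, and reveal the vectors $v_u$ and their equations one at a time. Suppose the equations revealed so far have a solution with $w\notin\mathbb Rv_x$, and fix one. For the next $u$, the vector $w-\tau_it_uv_x$ is nonzero. This solution satisfies the next equation only if $v_u$ lies in a fixed hyperplane, which has probability zero. So the dimension of the solution space drops.

If a solution with $w\notin\mathbb Rv_x$ survived all the equations, the dimension would have dropped at least $r+2$ times, leaving only the zero solution. This contradiction proves (G2).

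Now assume (G1) and (G2). Let $(\delta',B',v')$ be any factorization of dimension $r'\le r$, and put $R=e^{(\delta-\delta')/2}$. Then
$$B'(v'_x,v'_y)=R(x,y)\,B(v_x,v_y)\qquad(x\ne y).\tag{4}$$

*Step 2: the factorizations agree on a core.* Apply Lemma 5 to the trees of $\delta$ and $\delta'$, with $t=r+1$. Let $K=U_1\cup U_2\cup U_3$.

For $x$ and $y$ on opposite sides of an edge, a tree function is a function of $x$ plus a function of $y$. So $R(x,y)$ is a product of a positive function of $x$ and a positive function of $y$ on $U_1\times(U_2\cup U_3)$, and also on $(U_1\cup U_2)\times U_3$. Rescale the two products so that their factors agree on $U_1\times U_3$. We get positive numbers $a_x$, for $x\in U_1\cup U_2$, and $b_y$, for $y\in U_2\cup U_3$, with
$$B'(v'_x/a_x,\ v'_y/b_y)=B(v_x,v_y)\qquad(x\in U_i,\ y\in U_j,\ i<j).\tag{5}$$

By (G1), the right side has rank $r$ on $U_1\times U_3$. Hence $r'=r$ and $B'$ is nondegenerate. Also, the primed vectors of $U_1$ span $\mathbb R^r$, as do those of $U_3$.

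Pairing with the vectors of $U_3$ in (5) shows that the families $(v_x)$ and $(v'_x/a_x)$, indexed by $U_1\cup U_2$, satisfy the same linear relations. So there is an invertible linear map $L$ with $Lv_x=v'_x/a_x$ on $U_1\cup U_2$. Likewise, there is an invertible $M$ with $Mv_y=v'_y/b_y$ on $U_2\cup U_3$. By (5) on $U_1\times U_3$, we have $B'(Lv,Mw)=B(v,w)$ for all $v,w$.

Each of the $r+1$ vectors $v_x$ with $x\in U_2$ is an eigenvector of $M^{-1}L$, with eigenvalue $b_x/a_x>0$. By (G1), these vectors satisfy exactly one linear relation up to scale, and all its coefficients are nonzero. Applying $M^{-1}L$ to that relation shows that the eigenvalues are equal.

After multiplying all $a_x$ by a constant and dividing all $b_y$ by it, we therefore have $L=M$. Change the primed coordinates by $L^{-1}$. Then $B'=B$, and $v'_u$ is a positive multiple of $v_u$ for each $u\in K$. Absorb these multiples into the pendant lengths of $\delta'$, which preserves its equivalence class, and redefine $R$ accordingly. Now $v'_u=v_u$ on $K$. By (4) and positivity, $\delta'=\delta$ on pairs from $K$.

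*Step 3: the core determines every other species.* Let $x\notin K$. In the tree of $\delta'$, the leaf $x$ attaches to an edge of the tree induced on $K$. That edge splits $K$ into nonempty sets $K_1,K_2$. Choose $u_i\in K_i$.

The difference $\delta'(x,u)-\delta'(u_{3-i},u)$ is constant over $u\in K_i$, because both paths pass through the point of attachment. Since $\delta'=\delta$ on $K$, we get $R(x,u)=\tau_it_u$ on $K_i$, for some constants $\tau_1,\tau_2$.

By (4), $(v'_x,\tau_1,\tau_2)$ solves (3). As $|K|=3r+3$, property (G2) gives $v'_x=c_xv_x$ for some $c_x$. Put $c_u=1$ on $K$. Then (4) and positivity give $R(x,y)=c_xc_y$ for all distinct $x,y$. Taking $y\in K$ shows that every $c_x$ is positive. Hence
$$\delta(x,y)-\delta'(x,y)=2\log c_x+2\log c_y,$$
as required. □

*Proof of Theorem 4* Draw the free parameters of the different species independently, from positive densities. This changes neither $h$ nor $B$.

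In setting (a), $p_x$ is the image of $\varphi_x\in[0,1]^\kappa$ under a product of matrix exponentials, which is invertible. So the profiles are generic in $\mathbb R^\kappa$.

In setting (b), let $d_x$ be the expected number of substitutions per site from $\rho$ to $x$, and put $\lambda_x=e^{-4d_x/3}$. The transition matrix of this path is $\sum_{j=0}^k\lambda_x^j\Pi_j$, for fixed projections $\Pi_j$. Therefore
$$p_x=\sum_{j=0}^k\lambda_x^j\psi_j,\qquad\text{where }\psi_j(z,\cdot)=\Pi_j\varphi^z.\tag{6}$$
The span of the $\psi_j$ has dimension at most $k+1$, however many gene types there are. A nonzero linear functional on this span sends $p_x$ to a nonzero polynomial in $\lambda_x$. So the profiles are generic in this span.

In both settings, Lemmas 2 and 6 show that every factorization of least dimension has tree function equivalent to $-2h$.

It remains to handle sampling error. Every positive symmetric array has a factorization of dimension $n$. Let $\Phi(P)$ be the first tree, in a fixed order, that carries a factorization of least dimension.

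For a given tree and dimension, the existence of a factorization is expressed by polynomial equations and inequalities, using the variables $e^{\ell/2}$ for the edge lengths $\ell$. The Tarski–Seidenberg theorem eliminates the existential quantifiers effectively [19]. Hence $\Phi(P)$ is determined by the signs of finitely many computable polynomials in the entries of $P$.

MinRank evaluates these polynomials at $\hat P$ and treats values of magnitude at most $m^{-1/4}$ as zero. It returns the tree assigned to the resulting signs, or any tree if there is none. Almost surely, $\hat P-P=O(\sqrt{(\log m)/m})$. So eventually every sign is correct, and the output is $\Phi(P)=T$. □

Multiplying $P$ by a positive constant does not change $\Phi(P)$. One may therefore normalize by the number of genes containing both outgroups, so genes that were missed entirely need not be counted.

If $\kappa$ or $k$ is fixed and known, MinRank can be applied to a set of bounded size containing each quartet of species. This gives a polynomial-time method, although its constant is impractically large.

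**Estimation without gene trees.** Suppose each gene has a marker site that is read in the species present. The marker evolves on the gene tree under the Jukes–Cantor model. Its rates are positive and population-specific, and are the same for all genes. Given the gene tree, it is independent of the gene type, the trait and the set of species present.

**Corollary 7** *In both settings of Theorem 4, and for almost every value of the free parameters at which (1) holds, one marker site per gene suffices to identify $T$ and its internal branch lengths and to estimate $T$ consistently.*

*Proof* Let $\beta$ equal $1$ on $\{A,G\}$ and $-1$ elsewhere. Let $\gamma$ equal $1$ on $\{A,C\}$ and $-1$ elsewhere. With subscripts denoting the species whose marker is read, put
$$S_{xy}=\beta_x\beta_y(\beta_o\beta_{o'}-\gamma_o\gamma_{o'}),\qquad \tilde P(x,y)=\mathbf E\big[S_{xy}\,\mathbb I_{\{x,y,o,o'\text{ present}\}}\big].$$

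On an edge with $d$ expected substitutions, each of $\beta$, $\gamma$ and $\beta\gamma$ is an eigenfunction with eigenvalue $e^{-4d/3}$. Given the quartet gene tree, the mean of $\beta_x\beta_y\beta_o\beta_{o'}$ is thus the product of the four pendant eigenvalues. The mean of $\beta_x\beta_y\gamma_o\gamma_{o'}$ is the same if the quartet is $xy|oo'$. Otherwise it has an extra factor, the eigenvalue of the internal edge.

So the conditional mean of $S_{xy}$ is zero on $xy|oo'$ and positive on the other two topologies. In particular, (1) implies $\tilde P>0$.

The proof of Lemma 2 now gives
$$\tilde P(x,y)=\theta_x\theta_y\,e^{-h(x,y)}\tilde B(p_x,p_y).$$
Here $\theta_x>0$ is the marker eigenvalue of the path from $\rho$ to $x$. The form $\tilde B$ is defined as $B$ was, with $S_{12}$ replacing the indicator of discordance. The factors $\theta_x$ affect only the pendant lengths of a factorization. Lemma 6 and the proof of Theorem 4 therefore apply to $\tilde P$. □

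### The number of species must grow linearly

**Theorem 8** *There is an absolute constant $k_0$ with the following property. Let $n\ge4$, $k\ge4n+k_0$ and $0<\varepsilon<1$. Consider two species tree topologies that differ only in the resolution of an ingroup clade $\{a,b,c\}$.*

*(1) Under $M_{site}(k)$, the two topologies admit parameters that give the same distribution of incomplete gene trees, even as rooted topologies. All detection probabilities can be taken greater than $1-\varepsilon$.*

*(2) For these $n$ and $k$, no method based on gene tree topologies has the consistency guarantee of Theorem 4(b).*

*Proof* Give the two trees the same parameters outside the clade, and let $f$ be the length of the internal edge within it. Let the population $e$ directly above the clade have length 1 and rate 1. Give every other non-pendant population rate 0, and let the root sequence be $AA\cdots A$.

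Let $D_x$ be the expected number of substitutions per site from the root to $x$. Choose positive pendant rates so that the $n+2$ numbers $\lambda_x=e^{-4D_x/3}$ are distinct.

*Step 1: coordinates for the observed distribution.* Let $F$ range over the rooted binary forests whose leaf set $\mathcal L(F)$ is a subset of $\{a,b,c\}$. Let $S$ range over the subsets of the other species. Let $\mathbb I_F$ indicate that the lineages of $\mathcal L(F)$ have formed $F$ on reaching the top of $e$. For any real function $\varphi$ on $\Omega$, put
$$\mu_\varphi(F,S)=\mathbf E\Big[\mathbb I_F\prod_{x\in\mathcal L(F)\cup S}\varphi(\omega_x)\Big].$$
In particular, $\mu_\varphi(\emptyset,\emptyset)=1$.

By inclusion–exclusion, the vector $\mathbf E\,\mu_{\varphi^Z}$ determines the joint distribution of the set of species present and the forest formed by those present in $\{a,b,c\}$. Given these, the rest of the observed gene tree is generated by coalescence in populations where the trait does not change. So this vector determines the observed distribution, in the same way for both trees.

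*Step 2: at $f=0$, the coordinates are linearly independent polynomials in $\varphi$.* Divide the sites into a core of $k_1$ sites and four blocks of $n+1$ sites, labeled $0,a,b,c$. Ignore any remaining sites. Thus $k_0=k_1+4$.

We choose $k_1$ so that, for each $J\subseteq\{a,b,c\}$, the measures
$$\Pr(\mathbb I_F=1,\ \text{core sequences of }J\in\cdot\,),\qquad\mathcal L(F)=J,\tag{7}$$
are linearly independent. The pendant transition matrices are invertible, so it suffices to do this for the sequences at the bottom of $e$.

Two lineages that share a length $s$ of $e$ agree at a site with probability $\frac14+\frac34e^{-8(1-s)/3}$. The shared lengths determine $F$. Hence $F$ can be estimated from the core with error probability tending to zero as $k_1\to\infty$. For large $k_1$, the matrix of conditional probabilities of the estimate given $F$ is close to the identity, and so is invertible. Every $F$ has positive probability, so the measures (7) are independent for some absolute constant $k_1$.

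Next, let $\chi$ equal $1$ at $A$ and $-1/3$ at the other nucleotides. Given any gene tree, the product of $\chi$ over $j$ sites of species $x$ has mean $\lambda_x^j$. The Vandermonde matrix with $0\le j\le n+1$ is invertible. So a function of one block can be given any prescribed means at the $n+2$ species.

For $j\in\{a,b,c\}$, choose a function $\zeta_j$ of block $j$ with mean 1 at species $j$ and mean 0 at all others. Choose a function $\zeta_0$ of block 0 with arbitrary means $y_x$. Let $g_j$ be arbitrary functions of the core, and put
$$\varphi=\zeta_0+\sum_{j\in\{a,b,c\}}s_j\,g_j\,\zeta_j .$$

Suppose that $\sum \alpha(F,S)\mu_\varphi(F,S)$ vanishes identically, with some coefficient nonzero. Let $J$ be a maximal set among the leaf sets $\mathcal L(F)$ that occur with a nonzero coefficient. Extract the coefficient of the monomial $\prod_{j\in J}s_j$.

In each resulting term, block $j\in J$ is read at exactly one species. The blocks are independent given the gene tree, so the term vanishes unless that species is $j$. Thus $J\subseteq\mathcal L(F)$, and maximality gives equality. The sequences of the species in $S$ change only on their pendant edges, so they are independent of each other and of the rest. We obtain
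$$\sum_S\Big(\prod_{x\in S}y_x\Big)\sum_{\mathcal L(F)=J}\alpha(F,S)\,\mathbf E\Big[\mathbb I_F\prod_{j\in J}g_j(\omega_j)\Big]=0 .$$
The $y_x$ and $g_j$ are arbitrary. Independence of the measures (7) forces all these coefficients to vanish, a contradiction.

*Step 3: matching the two trees.* The polynomials remain independent on the open cube $1-\varepsilon<\varphi<1$. So there are detection functions $\varphi_1,\dots,\varphi_N$ in this cube whose vectors $\mu_{\varphi_i}$ form a basis at $f=0$. Let $H$ and $H'$ be the square matrices with these vectors as columns, computed on the two trees. They depend continuously on $f$ and the pendant rates, and they are equal at $f=0$.

Fix a small $f>0$. Let the ingroup pendant rates range over a small open neighborhood of their initial values. Let $w$ range over a small neighborhood of the uniform probability vector. Then $H$ and $H'$ are invertible, and $w'=(H')^{-1}Hw$ is positive. Its entries sum to 1, because both matrices have a row of ones in position $(\emptyset,\emptyset)$.

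Use $\varphi_i$ with probability $w_i$ on the first tree and with probability $w'_i$ on the second. By Step 1, the observed distributions are equal. This proves (1).

Finally, suppose a method were consistent on both trees, for every mixture and almost all pendant rates. By Fubini's theorem, there are rates in our neighborhood at which it is consistent on both trees for almost all mixtures. The map $w\mapsto w'$ is an affine bijection, so it preserves null sets. The method is therefore consistent at some matched pair $w,w'$. This is impossible, because the two unrooted ingroup trees differ. This proves (2). □

### Data requirements with control clades

With prior knowledge of some clades, genericity can be replaced by an explicit condition and MinRank by linear programming.

Let $Y,U,W\subseteq X$ be known disjoint clades. We want the rooted tree on $Y$, and we use $U$ and $W$ as controls. Assume the following *spanning condition*: every $p_x$ with $x\in Y$ lies in the span of the profiles of $U$, and also in the span of the profiles of $W$. By (6), this holds under $M_{site}(k)$ whenever each control clade contains $k+1$ species with distinct values of $d_x$.

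The function $h$ takes constant values $h_{YU},h_{YW},h_{UW}$ between the clades. Choose positive constants $\gamma_Y,\gamma_U,\gamma_W$ with $\gamma_Y\gamma_U=e^{-h_{YU}}$, and similarly for the other two pairs. Let $v_x$ be $p_x$ times the constant of its clade. We use three parameters:

- $\Lambda$ is such that each $v_x$, $x\in Y$, has expansions in the vectors of $U$ and in those of $W$ with coefficients of $\ell_1$ norm at most $\Lambda$;
- $q>0$ is the least value of $P(x,y)$ within $Y$;
- $f\in(0,1]$ is a lower bound on the internal branch lengths within $Y$.

Given $\eta\in(0,1)$, put $\epsilon=\sqrt{\log(n^2/\eta)/(2m)}$. For each $x\in Y$, find $\hat a(x)\in\mathbb R^W$ minimizing
$$\max_{u\in U}\Big|\hat P(x,u)-\sum_{w\in W}a_w\hat P(w,u)\Big|+\epsilon\|a\|_1 .$$
For each pair in $Y$, taken in one fixed order, put
$$\hat N(x,y)=\sum_{w\in W}\hat a_w(x)\hat P(w,y),\qquad \hat h(x,y)=\log\frac{\hat N(x,y)}{\hat P(x,y)}.\tag{8}$$
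In each triple, group the pair with the largest $\hat h$. Return the rooted tree displaying these triples, or report failure if a step is undefined. The method runs in polynomial time and does not need to know $\Lambda$, $q$ or $f$.

**Theorem 9** *Under $M_{her}$ and the spanning condition, this method returns the rooted tree on $Y$ with probability at least $1-\eta$ whenever*
$$m>\frac{72(1+\Lambda)^4}{f^2q^2}\log\frac{n^2}{\eta}.$$

*Proof* By (2), $P(x,y)=B(v_x,v_y)$ for species in different clades. For $x,y\in Y$, put $N(x,y)=B(v_x,v_y)$ and $h_0=h_{YU}+h_{YW}-h_{UW}$. Then
$$\log\big(N(x,y)/P(x,y)\big)=h(x,y)-h_0 .$$
The least of the three constants is attained twice, so $h_0\le\max(h_{YU},h_{YW})\le h(x,y)$. Hence $N(x,y)\ge q$.

By Hoeffding's inequality, with probability at least $1-\eta$ all entries of $\hat P$ have error at most $\epsilon$. Assume this event. The true expansion of $v_x$ over $W$ has objective value at most $\epsilon(1+2\Lambda)$. The same bound holds for $\hat a=\hat a(x)$, so
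$$\|\hat a\|_1\le1+2\Lambda,\qquad \max_u\Big|P(x,u)-\sum_w\hat a_wP(w,u)\Big|\le2\epsilon(1+\Lambda).$$

Write $v_y=\sum_{u\in U}b_uv_u$ with $\|b\|_1\le\Lambda$. Then $N(x,y)=\sum_ub_uP(x,u)$ and $P(w,y)=\sum_ub_uP(w,u)$. It follows that
$$|\hat N(x,y)-N(x,y)|\le\epsilon(1+2\Lambda)+2\epsilon\Lambda(1+\Lambda)\le2\epsilon(1+\Lambda)^2 .$$

Put $\xi=2\epsilon(1+\Lambda)^2/q$, so that $\xi<f/6$ by the bound on $m$. The relative errors of $\hat N$ and $\hat P$ are at most $\xi$ and $\xi/2$. Since $|\log(1+t)|\le2|t|$ for $|t|\le\frac12$, we get
$$|\hat h-(h-h_0)|\le3\xi<f/2 .$$
In every triple, the value of $h$ on the correct pair exceeds the other two values by at least $f$. So all triples are resolved correctly. □

A variant allows long probes and gene-specific rates, provided that the relative rates of the lineages are known. Suppose that $Q^z_e=\nu_eQ^z$ and $\varphi^z_x=\varphi^z$. Suppose also that every state has total jump rate at most $\sigma$ under every $Q^z$. Let $d_x$ be the sum of $\nu_e$ times the length of $e$ over the path from $\rho$ to $x$.

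**Theorem 10** *In this model, let $Y$ and $U$ be known disjoint clades in $X$, with $f$ and $q$ as above. Suppose that the $d_x$ on $Y\cup U$ are known and lie in an interval of length $\Delta$, and that $U$ has $s$ species with distinct values $d_u$. If*
$$(2\sigma\Delta)^s/s!<fq/4,$$
*then the rooted tree on $Y$ can be estimated consistently, whatever the numbers of states and gene types.*

*Proof* Let $g_u$ be the Lagrange basis polynomials at the points $d_u$. In (8), use $\hat N(x,y)=\sum_ug_u(d_x)\hat P(u,y)$.

We have $p_x(z,\cdot)=e^{d_xQ^z}\varphi^z$. For $d\ge0$, the $s$th derivative of $e^{dQ^z}\varphi^z$ has supremum norm at most $(2\sigma)^s$. The interpolation remainder formula gives
$$\Big\|p_x-\sum_ug_u(d_x)p_u\Big\|_\infty\le(2\sigma\Delta)^s/s!<fq/4 .$$
By Lemma 2, the limit of $e^{h_{YU}}\hat N(x,y)$ differs from $e^{h(x,y)}P(x,y)\ge q$ by less than $fq/4$. So the limit of $\hat h$ differs from $h-h_{YU}$ by less than $f/2$, and every triple is eventually correct. □

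## Discussion

The bias in Theorem 1 occurs with error-free gene trees, so it is distinct from the long-branch attraction caused by gene tree estimation [20]. Two slowly evolving species are more likely to be recovered together at genes where their lineages coalesce early. Counting quartets treats this selection as evidence of relationship.

The correction relies on a limit that heredity places on the deletion process. For a discordant quartet with the outgroups, everything the trait does inside the ingroup is summarized by one profile per species. Once species sufficiently outnumber the dimensions of the profiles, a wrong tree generically cannot be offset by different profiles without raising the dimension. For a recognition site, that dimension is at most $k+1$, although the trait has $4^k$ states and the detection rule may change at every gene.

The results have several limitations. Theorem 4 excludes a null set of parameters, needs two known outgroups, and does not locate the ingroup root. Its constant is not optimized: for a six-base site it asks for 648 species. MinRank proves that consistent estimation is possible, but it is not a practical algorithm. The method of Theorem 9 needs only seven control species with distinct $d_x$ per clade for the same site. However, $\Lambda$ can be large when these values are close, and $q$ decays exponentially with depth in coalescent units. We have not evaluated these methods by simulation.

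## Conclusions

Consistent species tree estimation does not require missing data to be independent of the gene trees. In the two settings of Theorem 4, with two known outgroups and the coverage condition (1), the ingroup tree can generically be recovered without a clock and without knowledge of the deletion mechanism. For a Jukes–Cantor recognition site, the number of species needed to obtain this guarantee from gene tree topologies is linear in the length of the site.

Three questions remain open. One is the best constant in this linear threshold. Another is whether the known outgroups can be dispensed with. The third is whether, without control clades, there is a method whose running time and data requirement are polynomial in both the number of species and the number of states, under a suitable conditioning assumption.

## Abbreviations

MSC: Multi-species coalescent

## References

1. Nute M, Chou J, Molloy EK, Warnow T. The performance of coalescent-based species tree estimation methods under models of missing data. BMC Genomics. 2018;19(Suppl 5):286.
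2. Mirarab S, Reaz R, Bayzid MS, Zimmermann T, Swenson MS, Warnow T. ASTRAL: genome-scale coalescent-based species tree estimation. Bioinformatics. 2014;30:i541–8.
3. Rhodes JA, Nute MG, Warnow T. NJst and ASTRID are not statistically consistent under a random model of missing data. arXiv:2001.07844. 2020.
4. Morel B, Williams TA, Stamatakis A. Asteroid: a new algorithm to infer species trees from gene trees under high proportions of missing data. Bioinformatics. 2023;39:btac832.
5. Arnold B, Corbett-Detig RB, Hartl D, Bomblies K. RADseq underestimates diversity and introduces genealogical biases due to nonrandom haplotype sampling. Mol Ecol. 2013;22:3179–90.
6. Huang H, Knowles LL. Unforeseen consequences of excluding missing data from next-generation sequences: simulation study of RAD sequences. Syst Biol. 2016;65:357–65.
7. Eaton DAR, Spriggs EL, Park B, Donoghue MJ. Misconceptions on missing data in RAD-seq phylogenetics with a deep-scale example from flowering plants. Syst Biol. 2017;66:399–412.
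8. Markin A, Eulenstein O. Quartet-based inference methods are statistically consistent under the unified duplication-loss-coalescence model. arXiv:2004.04299. 2020.
9. Chifman J, Kubatko L. Identifiability of the unrooted species tree topology under the coalescent model with time-reversible substitution processes, site-specific rate variation, and invariable sites. J Theor Biol. 2015;374:35–47.
10. Long C, Kubatko L. Identifiability and reconstructibility of species phylogenies under a modified coalescent. Bull Math Biol. 2019;81:408–30.
11. Allman ES, Degnan JH, Rhodes JA. Identifying the rooted species tree from the distribution of unrooted gene trees under the coalescent. J Math Biol. 2011;62:833–62.
12. Sayyari E, Mirarab S. Anchoring quartet-based phylogenetic distances and applications to species tree reconstruction. BMC Genomics. 2016;17(Suppl 10):783.
13. Allman ES, Matias C, Rhodes JA. Identifiability of parameters in latent structure models with many observed variables. Ann Stat. 2009;37:3099–132.
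14. Kuroki M, Pearl J. Measurement bias and effect restoration in causal inference. Biometrika. 2014;101:423–37.
15. Miao W, Geng Z, Tchetgen Tchetgen EJ. Identifying causal effects with proxy variables of an unmeasured confounder. Biometrika. 2018;105:987–93.
16. Lake JA. A rate-independent technique for analysis of nucleic acid sequences: evolutionary parsimony. Mol Biol Evol. 1987;4:167–91.
17. Zhang C, Nielsen R, Mirarab S. CASTER: direct species tree inference from whole-genome alignments. Science. 2025;387:eadk9688.
18. Erdős P, Szekeres G. A combinatorial problem in geometry. Compos Math. 1935;2:463–70.
19. Basu S, Pollack R, Roy M-F. Algorithms in Real Algebraic Geometry. 2nd ed. Berlin: Springer; 2006.
20. Roch S, Nute M, Warnow T. Long-branch attraction in species tree estimation: inconsistency of partitioned likelihood and topology-based summary methods. Syst Biol. 2019;68:281–97.
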